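# Limits of Partitioned Entropy Estimation via a Gaussian Comparison for Totally Positive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned sample-spacing (PSS) estimates joint entropy by treating the coordinates as independent inside each cell of a grid. Its approximation error is the total correlation left inside the cells. We ask how far adaptive partitions can reduce this error. For totally positive densities with a twice differentiable interaction, finite variance and finite entropy, we bound the error below by the total correlation of an explicit Gaussian vector. The bound holds in every dimension and for every finite partition into product sets.

For Gaussian copulas whose inverse correlation matrix has nonpositive off-diagonal entries, we obtain the exact trade-off between the error and the information in the cell label, when soft cells are allowed. The optimum observes each coordinate in independent Gaussian noise. Random grids attain this error on average at an extra cost of at most 0.361 nats per coordinate. For equicorrelated or autoregressive copulas with fixed positive correlation, bounded error requires exponentially many cells in the dimension. Without the sign condition, Gaussian noise can be far from optimal.

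## 1 Introduction

The joint entropy of a random vector is the sum of its marginal entropies minus its total correlation. The marginal terms are one-dimensional, and sample spacings estimate them well (Vasicek, 1976). The difficulty lies in the dependence term.

Partition methods cut the sample space into cells on which the coordinates are nearly independent. Darbellay and Vajda (1999) choose the cells by independence tests. Ho, Park and Oh (2025) use an equal-width grid and multiply univariate spacing estimates within each cell. They report good accuracy up to $d=40$, and name adaptive partitions and higher dimensions as directions for improvement. Their synthetic experiments with $d\ge10$ use independent coordinates, and those with correlation have $d\le7$. This leaves open how much dependence a given number of cells can capture.

General limits are known, but they are weak for this question. Gao et al. (2015) showed that nearest-neighbor estimates of total correlation cannot exceed about $(d-1)\log n$. Gaussian Brascamp–Lieb inequalities give a spectral bound for partitions (Carlen and Cordero-Erausquin, 2009; Chen et al., 2015). For equicorrelated data, that bound is vacuous once the number of cells exceeds a constant.

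Sharp results exist for two Gaussian variables. Courtade and Jiao (2014) and Courtade (2018) found the trade-off when the variables are processed separately. Liu et al. (2017) and Hadar et al. (2019) found its initial slope under interaction. These results also cover i.i.d. blocks, which ours do not. For more variables, source coding converses such as the symmetric case of Wagner et al. (2008) bound conditional variances from below, whereas we need lower bounds on conditional entropies. Madiman et al. (2025) proved an entropy power inequality for sums under total positivity, which uses the sign of the interaction but not its strength.

Here we prove a comparison that uses the strength of every pairwise interaction (Theorem 3). For totally positive Gaussian copulas, it gives the whole trade-off over soft partitions, for any dimension and any dependence graph (Theorem 5). The cells need not be intervals or arise from recursive splitting. The resulting bound holds for the Kullback–Leibler loss under any data-dependent partition. We also bound the bias of the in-sample spacing estimator, for Gaussian data and boxes chosen independently of the sample.

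## 2 Preliminary

Throughout, $X=(X_1,\dots,X_d)$ has density $f$, $d\ge2$, and logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, and $X_{<k}=(X_1,\dots,X_{k-1})$. The conditional entropy power of a real variable is $N(Y\mid W)=e^{2h(Y\mid W)}/(2\pi e)$.

### 2.1 Partition-Based Estimators

**Residual total correlation.** A *product set* is a set $A_1\times\dots\times A_d$ with Borel factors. It is a *box* if the factors are intervals. Let $Q$ be the index of the cell containing $X$ in a partition into product sets.

Define $\mathrm{TC}(X\mid Q)$ as the expected Kullback–Leibler divergence of the conditional law of $X$ from the product of its conditional marginals. When the entropies are finite, it equals $\sum_jh(X_j\mid Q)-h(X\mid Q)$. The dependence removed by $Q$ is
$$\mathrm{TC}(X)-\mathrm{TC}(X\mid Q)=\sum_jI(X_j;Q)-I(X;Q).\tag{1}$$

On a fixed partition, PSS estimates the cell probabilities and the within-cell marginal entropies. Its target is therefore
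$$H(Q)+\sum_jh(X_j\mid Q)=h(X)+\mathrm{TC}(X\mid Q).\tag{2}$$
The same residual limits density estimation.

**Lemma 1.** *Let $g$ be a probability density that factorizes on each of $K$ disjoint product sets and vanishes elsewhere. If $D(f\|g)<\infty$, these sets carry all the mass of $f$, and their index $Q$ satisfies $D(f\|g)\ge\mathrm{TC}(X\mid Q)$.*

The proof is in Appendix A.

**Soft cells.** Call a random element $Q$ of a standard Borel space a *product label* if $I(X;Q)<\infty$ and, for almost every $q$, the density of $X$ given $Q=q$ has the form
$$f(x)\prod_jb_{j,q}(x_j).$$
The index of a partition into $K$ product sets is a product label, with $I(X;Q)=H(Q)\le\log K$. Independent noisy observations of the coordinates give another example. The definition of $\mathrm{TC}(X\mid Q)$ and identity (1) carry over.

### 2.2 Existing Gaussian Bounds

Let $X$ be Gaussian with correlation matrix $\Sigma$. The spectral bound states that (1) is at most $(\lambda_{\max}(\Sigma)-1)I(X;Q)$.

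For $d=2$, correlation $\rho$, and $Q=(Q_1,Q_2)$ with $Q_1-X_1-X_2-Q_2$ a Markov chain, the Courtade–Jiao inequality reads
$$\mathrm{TC}(X\mid Q)\ge\frac12\log\Big(1+\frac{\rho^2}{1-\rho^2}e^{-2I(X;Q)}\Big).\tag{3}$$
Our proofs use neither bound.

## 3 Proposed Lower Bound

### 3.1 The Comparison Gaussian

We consider the following totally positive (MTP₂) densities; see Karlin and Rinott (1980) for background.

**Assumption A.** The density is $f(x)=e^{U(x)}\prod_jb_j(x_j)$, where $U\in C^2(\mathbb R^d)$, $\partial_i\partial_jU\ge0$ for $i\ne j$, and the $b_j\ge0$ are Borel. Moreover $\mathbb E|X|^2<\infty$ and $h(X)>-\infty$.

For $i\ne j$, define the *coupling*
$$J_{ij}=\exp\mathbb E\log\partial_i\partial_jU(X),$$
and set $J_{ij}=0$ if the logarithm is not integrable. Conditioning on a product label changes the factors $b_j$ but leaves $U$ intact. This is why one matrix $J$ controls all partitions.

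**Lemma 2.** *For every $v\in(0,\infty)^d$ there is a unique centered nondegenerate Gaussian law for $Z$ whose precision matrix has off-diagonal entries $-J_{ij}$ and which satisfies $\mathrm{Var}(Z_k\mid Z_{<k})=v_k$ for all $k$. It is given by*
$$J^{(d)}=J,\qquad J^{(k-1)}_{ij}=J^{(k)}_{ij}+v_kJ^{(k)}_{ik}J^{(k)}_{jk}\quad(i,j<k,\ i\ne j),\tag{4}$$
$$Z_k=v_k\sum_{i<k}J^{(k)}_{ik}Z_i+\sqrt{v_k}\,G_k,\tag{5}$$
*with independent standard normal $G_k$. Each $V_j(v,J):=\mathrm{Var}\,Z_j$ is a polynomial in $(v,J)$ with nonnegative coefficients.*

The proof is in Appendix B.

### 3.2 The Comparison Theorem

**Theorem 3 (Gaussian comparison).** *Let Assumption A hold and let $Q$ be a product label, possibly constant. Take $Z$ from Lemma 2 with $v_k=N(X_k\mid X_{<k},Q)$. Then*
$$h(X\mid Q)=h(Z),\qquad h(X_j\mid Q)\ge h(Z_j)\quad(1\le j\le d).$$
*In particular, $\mathrm{TC}(X\mid Q)\ge\mathrm{TC}(Z)$.*

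Appendix C contains the proof. The key observation is that (4) and (5) involve no subtraction. The derivatives of the Knothe–Rosenblatt map of $X$ obey random versions of the same recursions, and geometric means turn these into inequalities. The step from derivatives to marginal entropies follows Rioul's (2017) transport proof of the entropy power inequality.

Keeping only consecutive couplings gives an explicit bound that needs no Gaussian assumption.

**Corollary 4.** *Under Assumption A, put $v_k^0=N(X_k\mid X_{<k})$ and suppose $J_{k-1,k}^2v^0_{k-1}v^0_k\ge\beta>0$ for $2\le k\le d$. Every partition into $K$ product sets satisfies*
$$\mathrm{TC}(X\mid Q)\ge\frac{d-1}2\log\big(1+\beta K^{-4/(d-1)}\big).$$

The proof is in Appendix D. For fixed $\beta$, the error stays linear in $d$ as long as $\log K=O(d)$.

## 4 Gaussian Copulas

### 4.1 The Exact Trade-Off

**Assumption G.** The vector $X$ has a Gaussian copula with nonsingular correlation matrix $\Sigma=(\rho_{ij})$, and $\Sigma^{-1}$ has nonpositive off-diagonal entries.

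The marginal densities are arbitrary. Passing to normal scores preserves product labels, $I(X;Q)$ and $\mathrm{TC}(X\mid Q)$, so we may take $X\sim\mathcal N(0,\Sigma)$.

For $a\in[0,\infty)^d$, let $Y^a_j=\sqrt{a_j}X_j+W_j$ with independent standard normal noise. Then $Y^a$ is a product label, with conditional covariance $\Sigma_a=(\Sigma^{-1}+\operatorname{diag}a)^{-1}$. Its information and residual are
$$r(a)=\frac12\log\frac{\det\Sigma}{\det\Sigma_a},\qquad \tau(a)=\frac12\log\frac{\prod_j(\Sigma_a)_{jj}}{\det\Sigma_a}.$$
Define
$$s_i(a)=\sum_{j\ne i}\frac{(\Sigma_a)_{ij}^2}{(\Sigma_a)_{ii}(\Sigma_a)_{jj}},\qquad s(a)=\max_is_i(a).$$
Call $a$ *balanced* if $s_i(a)=s(a)$ whenever $a_i>0$. A balanced vector observes only the coordinates with the largest remaining sum of squared correlations.

**Theorem 5 (Optimal product labels).** *Let Assumption G hold. For every $R\ge0$ there is a balanced $a$ with $r(a)=R$. For any such $a$ and every product label $Q$,*
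$$\mathrm{TC}(X\mid Q)\ge\tau(a)-s(a)\big(I(X;Q)-R\big).\tag{6}$$
*Consequently,*
$$\Delta(R):=\min\{\mathrm{TC}(X\mid Q):Q\text{ a product label},\ I(X;Q)\le R\}=\tau(a),$$
*and $Y^a$ attains the minimum.*

Appendix E contains the proof. Theorem 3 is not enough by itself, because its Gaussian may correspond to negative $a_j$. We overcome this by choosing the order of the coordinates. The ordering rule resembles the adaptive greedy algorithm of Bertsimas and Niño-Mora (1996).

**Corollary 6.** *Let Assumption G hold.*

*(a) Every product label satisfies*
$$\mathrm{TC}(X)-\mathrm{TC}(X\mid Q)\le\Big(\max_i\sum_{j\ne i}\rho_{ij}^2\Big)I(X;Q).$$
*The constant is optimal even among partitions into two boxes.*

*(b) Let $\hat f$ be any density estimate of the form in Lemma 1, with at most $K$ cells that may depend on the data. Then $D(f\|\hat f)\ge\Delta(\log K)$ for every sample.*

The proof is in Appendix F. When $h(X)$ is finite, the expected held-out log loss is $h(X)+D(f\|\hat f)$. Part (b) thus limits likelihood cross-validation, whatever univariate density estimator is used inside the cells. A method that needs two observations per cell has $K\le n/2$.

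### 4.2 Equal-Width Grids

Ordinary grids come close to the optimal soft label.

**Proposition 7.** *Let Assumption G hold and let $a\in[0,\infty)^d$ have support $S$. There is a random grid in the normal scores, equally spaced along each axis in $S$ and uncut along the others, such that*
$$\mathbb E\,\mathrm{TC}(X\mid Q)\le\tau(a),\qquad \mathbb E\,H(Q)\le r(a)+c_0|S|.$$
*The expectations are over the grid, and $c_0=\frac12(\log\pi+\gamma-1)<0.361$, with $\gamma$ Euler's constant.*

Appendix G proves this using the randomized quantizer of Wilson (2000) and Agustsson and Theis (2020).

Measure the effective number of occupied cells by $\exp\mathbb EH(Q)$. By Theorem 5, a random grid then matches, on average, the error of any partition into product sets, using at most $e^{c_0}<1.44$ times as many effective segments per axis. This limits what adaptive cell shapes can gain.

### 4.3 The Joint Entropy Estimator

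For $\nu\ge2$ real observations, Vasicek's estimate is
$$\hat h=\frac1\nu\sum_{i=1}^\nu\log\Big(\frac\nu{2m}\big(y_{(i+m)}-y_{(i-m)}\big)\Big),\qquad m=\lfloor\sqrt\nu+1/2\rfloor,$$
with indices clipped to $[1,\nu]$. Given $n$ i.i.d. observations, let $n_k$ be the count in cell $k$ and let $\hat h_{k,j}$ be this estimate for coordinate $j$ in that cell. We use the form of PSS in which each observation receives the spacing at its own rank:
$$\hat H=\sum_{k:\,n_k\ge2}\frac{n_k}n\Big(\log\frac n{n_k}+\sum_j\hat h_{k,j}\Big).$$

Spacing estimates can be biased downward, which might offset the residual in (2). The next result bounds this effect.

**Theorem 8.** *Let $X$ be nondegenerate Gaussian with unit variances. Fix a partition into $K\le n$ boxes, independently of the sample. For an absolute constant $C$,*
$$\mathbb E\hat H-h(X)\ge\mathrm{TC}(X\mid Q)-Cd\Big(\frac Kn\Big)^{1/3}-\frac Kn\log n.$$
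*Under Assumption G, the first term on the right is at least $\Delta(\log K)$.*

The proof is in Appendix H.

### 4.4 The Sign Condition

The sign condition in Assumption G cannot be dropped.

**Proposition 9.** *For every $d\ge4$ there is a nondegenerate Gaussian vector with $\max_i\sum_{j\ne i}\rho_{ij}^2\le2$ such that:*

- *every $Y^a$ with $r(a)\le\log4$ removes at most $2$ nats of total correlation;*
- *some partition into four product sets removes at least $0.1\sqrt{d-2}$ nats.*

Appendix I gives the construction. Its cells are periodic, following the modular coding idea of Körner and Marton (1979).

## 5 Numerical Examples

The values below are evaluations of the bounds; no simulation is involved.

**Symmetric fields.** Suppose Assumption G holds and $\Sigma$ is invariant under a transitive group of coordinate permutations, as for a stationary field on a discrete torus. Then $a=(t,\dots,t)$ is balanced. If $\lambda_i$ are the eigenvalues of $\Sigma$ and $\mu_i=\lambda_i/(1+t\lambda_i)$, the trade-off is
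$$R=\frac12\sum_i\log(1+t\lambda_i),\qquad \Delta(R)=\frac d2\log\Big(\frac1d\sum_i\mu_i\Big)-\frac12\sum_i\log\mu_i.$$

**Equal correlations.** Let $\rho_{ij}=\rho\in(0,1)$ for $i\ne j$. Put $x=\mu_{\max}/\mu_{\min}-1$, which decreases from $x_0=d\rho/(1-\rho)$ to $0$. Then
$$R=\frac12\log\frac{x_0}x+\frac{d-1}2\log\frac{1+1/x}{1+1/x_0},\qquad \Delta(R)=\frac d2\log\Big(1+\frac xd\Big)-\frac12\log(1+x).$$
For $d=2$ this recovers (3).

Fix $\rho$ and $\varepsilon>0$, and let $x_\varepsilon>0$ solve $x-\log(1+x)=2\varepsilon$. Taking any fixed $x>x_\varepsilon$ and letting $d\to\infty$ shows that a residual of at most $\varepsilon$ requires
$$K\ge(1+1/x_\varepsilon)^{d/2-o(d)}.$$
The base does not depend on $\rho$.

For $d=40$ and $\rho=0.8$, the choice $x=0.8$ gives $R>18.34$ and $\Delta(R)>0.102$. A residual of $0.1$ nats therefore needs more than $9\times10^7$ cells.

**Autoregressive correlations.** Let $\rho_{ij}=\rho^{|i-j|}$ with $\rho\in(0,1)$. Corollary 6 gives
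$$\mathrm{TC}(X\mid Q)\ge\frac{d-1}2\log\frac1{1-\rho^2}-\frac{2\rho^2}{1-\rho^2}\log K,$$
where the first term is $\mathrm{TC}(X)$. In the setting of Theorem 8, with $\rho$ fixed, $n=e^{o(d)}$ and $K=o(n)$, the bias is at least $(1-o(1))\mathrm{TC}(X)$. To first order, this is the error of ignoring dependence altogether.

Corollary 4 also applies, with $\beta=\rho^2$. For $d=40$, $\rho=0.8$ and $K\le1500$, it gives a residual above $5.1$ nats. This $K$ is the largest possible number of usable cells when $n=3000$.

## 6 Discussion

For totally positive Gaussian copulas, the cost of local independence is determined by a finite-dimensional Gaussian problem. In the equicorrelated and autoregressive examples, no choice of product cells avoids exponential growth in $d$. A substantial improvement must model dependence within cells or mix the coordinates before partitioning.

These bounds concern a class of methods. They are not minimax bounds, since a parametric estimator handles Gaussian copulas easily. Theorem 8 also leaves room for cancellation of biases when cells hold few observations, and it does not cover grids fitted to the same sample.

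The exact optimum over hard partitions remains open, as does the trade-off for boxes without the sign condition.

## Appendix A. Proof of Lemma 1

If the sets miss positive mass, the divergence is infinite. Otherwise write $g=\pi_k\prod_jg_{k,j}$ on cell $k$, with probability densities $g_{k,j}$. Let $p_k$ and $f_{k,j}$ be the cell probabilities and conditional marginals under $f$. The chain rule gives
$$D(f\|g)=D(p\|\pi)+\mathrm{TC}(X\mid Q)+\sum_{k,j}p_kD(f_{k,j}\|g_{k,j}).$$
Every term is nonnegative. ∎

## Appendix B. Proof of Lemma 2

The vector (5) has the required conditional variances. Its density is proportional to
$$\exp\Big\{-\sum_k\frac1{2v_k}\Big(z_k-v_k\sum_{i<k}J^{(k)}_{ik}z_i\Big)^2\Big\}.$$
For $i<j$, the precision entry is $-J^{(j)}_{ij}+\sum_{k>j}v_kJ^{(k)}_{ik}J^{(k)}_{jk}$, which equals $-J_{ij}$ by (4).

Conversely, any such Gaussian has last diagonal precision entry $1/v_d$, so (5) holds for $k=d$. The precision of $Z_{<d}$ is a Schur complement with off-diagonal entries $-J^{(d-1)}_{ij}$. Uniqueness follows by induction.

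Finally, write $Z=LG$ with $L$ lower triangular. Then
$$L_{kk}=\sqrt{v_k},\qquad L_{kl}=v_k\sum_{i<k}J^{(k)}_{ik}L_{il}\quad(l<k).\tag{7}$$
Each $L_{jl}$ is $\sqrt{v_l}$ times a polynomial with nonnegative coefficients, and $V_j=\sum_lL_{jl}^2$. ∎

## Appendix C. Proof of Theorem 3

Finite variance bounds each $h(X_S\mid Q)$, $S\subseteq\{1,\dots,d\}$, from above. Subadditivity and $h(X\mid Q)>-\infty$ bound it from below. The equality $h(X\mid Q)=h(Z)$ is the chain rule. It remains to prove
$$N(X_j\mid Q)\ge V_j(v,J).\tag{8}$$

For a random variable $A\ge0$ with $\mathbb E\log^+A<\infty$, write $\mathsf M[A]=\exp\mathbb E\log A$. We use
$$\mathsf M[AB]=\mathsf M[A]\mathsf M[B],\qquad \mathsf M[A+B]\ge\mathsf M[A]+\mathsf M[B],\qquad \mathsf M\big[\mathbb E[A\mid\mathcal F]\big]\ge\mathsf M[A].\tag{9}$$
None requires independence. The third, needed only for bounded $A$, is Jensen's inequality. The second is trivial if either geometric mean vanishes. Otherwise it follows from $\mathsf M[A/(A+B)]+\mathsf M[B/(A+B)]\le1$, again by Jensen's inequality.

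**Step 1: Smooth densities on a compact box.** Suppose $Q$ is constant, and $f$ is positive and $C^2$ on a compact box and zero outside it. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Let $f_k$ be the density of $X_{\le k}$ and put $c^{(k)}_{ij}=\partial_i\partial_j\log f_k$. Let $F_k(\cdot\mid x)$ and $f_k(\cdot\mid x)$ be the distribution function and density of $X_k$ given $X_{<k}=x$. Define
$$t_k(x,g)=F_k^{-1}(\Phi(g)\mid x),\qquad \dot t_k=\partial_gt_k=\frac{\phi(g)}{f_k(t_k\mid x)}.$$
The map $t_k$ is $C^1$ with bounded derivatives. Realize $X$ by $X_k=t_k(X_{<k},G_k)$ and write $X=T(G)$. The formula for $\dot t_k$ gives
$$\mathsf M[\dot t_k(X_{<k},G_k)]=\sqrt{v_k}.\tag{10}$$

Put $\kappa(g,g')=\Phi(\min(g,g'))-\Phi(g)\Phi(g')\ge0$. For Lipschitz $\varphi$ and $\tilde\varphi$, Hoeffding's covariance identity gives
$$\mathrm{Cov}(\mathbf 1\{G_k>g\},\varphi(G_k))=\int\kappa(g,g')\varphi'(g')\,dg',$$
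$$\mathrm{Cov}(\varphi(G_k),\tilde\varphi(G_k))=\iint\kappa(g,g')\varphi'(g)\tilde\varphi'(g')\,dg\,dg'.$$
Taking $\varphi(g)=g$ shows that $\int\kappa(g,g')\,dg'=\phi(g)$. Thus $\kappa$ is a probability density with standard normal marginals. Choose $G_k'$ so that $(G_k,G_k')$ has density $\kappa$ and is independent of $G_{<k}$.

Fix $k$. For $i<k$, set
$$\varphi_i(x,g)=(\partial_i\log f_k)(x,t_k(x,g)),\qquad D_i=\partial_g\varphi_i=c^{(k)}_{ik}(x,t_k)\,\dot t_k.$$
Differentiating $f_{k-1}=\int f_k\,dx_k$ twice shows that $c^{(k-1)}_{ij}$ is the conditional mean of $c^{(k)}_{ij}$ plus the conditional covariance of $\varphi_i$ and $\varphi_j$. Hence
$$c^{(k-1)}_{ij}(X_{<k})=\mathbb E\big[c^{(k)}_{ij}(X_{\le k})+D_i(X_{<k},G_k)D_j(X_{<k},G_k')\,\big|\,X_{<k}\big].\tag{11}$$
At $y=t_k(x,g)$ we also have $\partial_{x_i}F_k(y\mid x)=-\mathrm{Cov}(\mathbf 1\{G_k>g\},\varphi_i(x,G_k))$. Differentiating $F_k(t_k\mid x)=\Phi(g)$ therefore gives
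$$\partial_it_k(x,g)=\dot t_k(x,g)\,\mathbb E[D_i(x,G_k')\mid G_k=g].\tag{12}$$

We claim that $c^{(k)}_{ij}\ge0$ and $\mathsf M[c^{(k)}_{ij}(X_{\le k})]\ge J^{(k)}_{ij}$ for $i\ne j$. This holds for $k=d$. If it holds for $k$, then $D_i\ge0$, and (10) gives $\mathsf M[D_i]\ge J^{(k)}_{ik}\sqrt{v_k}$ at either $(X_{<k},G_k)$ or $(X_{<k},G_k')$. Applying (9) to (11) and comparing with (4) proves the claim for $k-1$.

Equation (12) now gives $\partial_it_k\ge0$ and $\mathsf M[\partial_it_k]\ge v_kJ^{(k)}_{ik}$. By the chain rule, $\partial_kT_k=\dot t_k$ and
$$\partial_lT_k=\sum_{i<k}\partial_it_k\,\partial_lT_i\quad(l<k).$$
Induction with (7) and (9) yields $\partial_lT_j\ge0$ and $\mathsf M[\partial_lT_j(G)]\ge L_{jl}$.

Fix $j$ and let $u$ be the unit vector with entries $u_l=L_{jl}/\sqrt{V_j}$. Then $u\cdot\nabla T_j\ge u_j\dot t_j>0$. Given $G^\perp=G-(u\cdot G)u$, the variable $X_j$ is therefore a strictly increasing $C^1$ function of the standard normal variable $u\cdot G$. It follows that
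$$h(X_j)\ge h(X_j\mid G^\perp)=\tfrac12\log(2\pi e)+\log\mathsf M[u\cdot\nabla T_j(G)].$$
By (9), the last geometric mean is at least $\sum_lu_lL_{jl}=\sqrt{V_j}$. This proves (8) in the smooth case.

**Step 2: Compactly supported factors.** Keep $Q$ constant and let each $b_j$ vanish outside a compact interval. On the resulting box, each marginal density has the form $f_S=g_S\prod_{j\in S}b_j$, with $g_S$ continuous and bounded away from $0$ and $\infty$. Finite entropy then implies $b_j\log b_j\in L^1$. Moreover,
$$f_S\log f_S=(g_S\log g_S)\prod_{j\in S}b_j+g_S\sum_{i\in S}(b_i\log b_i)\prod_{j\in S\setminus\{i\}}b_j.\tag{13}$$

Replace $U$ by $U+\eta\sum_{i<j}x_ix_j$ with $0<\eta\le1$, and renormalize. By truncation and mollification, choose positive smooth $b_j^{(n)}$ on the intervals such that $b_j^{(n)}\to b_j$ and $b_j^{(n)}\log b_j^{(n)}\to b_j\log b_j$ in $L^1$. Step 1 applies to the corresponding normalized densities.

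As $n\to\infty$, the functions $g_S$ converge uniformly, so all marginal entropies converge by (13). The couplings converge because $\log(\partial_i\partial_jU+\eta)$ is bounded. Thus (8) holds for each $\eta$.

Now let $\eta\to0$. The density ratio tends to $1$ uniformly, and the entropies converge by (13). Couplings with $J_{ij}>0$ converge by dominated convergence. The others may be replaced by $0$, since $V_j$ is nondecreasing. This proves (8) for compactly supported factors.

**Step 3: Averaging.** Suppose the unconditional inequality holds for almost every conditional law:
$$N(X_j\mid Q=q)\ge V_j(v(q),J(q)).$$
Replace $J_{il}(q)$ by $0$ whenever $J_{il}=0$. All conditional laws share $U$, so $\mathsf M[J_{il}(Q)]=J_{il}$. Also $\mathsf M[v_k(Q)]=v_k$. Since $V_j$ has nonnegative coefficients, taking geometric means and using (9) gives (8).

**Step 4: The general case.** Let $W_m=\lfloor X/m+1/2\rfloor$, coordinatewise. Its integer entries satisfy $|W_{m,j}|\le2|X_j|/m$, so $\mathbb E|W_m|\to0$ and hence $H(W_m)\to0$. Steps 2 and 3 apply to the label $W_m$. With $v_k^0=N(X_k\mid X_{<k})$, they give
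$$N(X_j)\ge N(X_j\mid W_m)\ge V_j\big(e^{-2H(W_m)}v^0,J\big).$$
Letting $m\to\infty$ proves the unconditional inequality under Assumption A. For a general product label, almost every conditional law satisfies Assumption A, and Step 3 completes the proof. ∎

## Appendix D. Proof of Corollary 4

By (7), $V_k\ge L_{kk}^2+L_{k,k-1}^2\ge v_k(1+J_{k-1,k}^2v_{k-1}v_k)$. Write $v_k=v_k^0e^{-2r_k}$, where $r_k=I(X_k;Q\mid X_{<k})\ge0$ and $\sum_kr_k\le\log K$. Theorem 3 gives
$$\mathrm{TC}(X\mid Q)\ge\frac12\sum_{k=2}^d\log\big(1+\beta e^{-2(r_{k-1}+r_k)}\big).$$
The function $t\mapsto\log(1+\beta e^{-2t})$ is convex and decreasing, and $\sum_{k\ge2}(r_{k-1}+r_k)\le2\log K$. Jensen's inequality finishes the proof. ∎

## Appendix E. Proof of Theorem 5

**Existence of a balanced vector.** From $\partial_{a_i}\Sigma_a=-\Sigma_ae_ie_i^\top\Sigma_a$ we obtain
$$\partial_ir=\tfrac12(\Sigma_a)_{ii}>0,\qquad \partial_i\tau=-s_i(a)\,\partial_ir.$$
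Since $r(0)=0$ and $r(a)\ge\frac12\log(1+a_i)$, the set $\{a\ge0:r(a)=R\}$ is nonempty and compact. Minimize $\tau$ on it. If $a_i>0$ and $s_i(a)<s_k(a)$, then lowering $a_i$ and raising $a_k$ at constant $r$ would decrease $\tau$. So the minimizer is balanced.

**Ordering the coordinates.** Fix any balanced $a$ with $r(a)=R$. Let $Z\sim\mathcal N(0,\Sigma_a)$, let $\sigma=1+s(a)$, and let $p$ be the number of positive entries of $a$. We construct an order and numbers $w_1,\dots,w_d$ together.

Suppose the first $k-1$ positions are filled. Let $G_1,\dots,G_{k-1}$ be the standardized innovations of those coordinates of $Z$, and put $L_{il}=\mathrm{Cov}(Z_i,G_l)$. For each unplaced $i$, define
$$A_i^k=(1+s_i(a))\mathrm{Var}\,Z_i-\sum_{l<k}w_lL_{il}^2,\qquad B_i^k=\mathrm{Var}\,Z_i-\sum_{l<k}L_{il}^2>0.$$
Place next an index maximizing $A_i^k/B_i^k$, breaking ties in favor of $a_i>0$. Let $w_k$ be the maximum.

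Every remaining index satisfies
$$A_i^{k+1}-w_kB_i^{k+1}=A_i^k-w_kB_i^k\le0.$$
Thus $w_{k+1}\le w_k$, and an index whose ratio equals $w_k$ keeps that ratio at the next step. Initially the maximum is $\sigma$, attained by every $i$ with $a_i>0$. After relabeling, we therefore have
$$w_k=\sigma\quad(k\le p),\qquad w_k\le\sigma\ \text{ and }\ a_k=0\quad(k>p).\tag{14}$$
Now $L$ is the Cholesky factor of $\Sigma_a$ and $B_i^i=L_{ii}^2$. Hence
$$\sum_{l\le i}w_lL_{il}^2=(1+s_i(a))\mathrm{Var}\,Z_i\quad\text{for all }i.\tag{15}$$

**Identifying a gradient.** Use this order, put $J_{ij}=-(\Sigma^{-1})_{ij}$, and define
$$\Psi(\theta)=\sum_j\log V_j(e^{\theta_1},\dots,e^{\theta_d},J).$$
Each summand is the logarithm of a positive combination of exponentials of linear forms, so $\Psi$ is convex.

Let $\theta_k(a)=\log\mathrm{Var}(Z_k\mid Z_{<k})$. By Lemma 2, $\Psi(\theta(a))=\sum_j\log(\Sigma_a)_{jj}$, and this identity holds on a neighborhood of $a$ in $\mathbb R^d$. Its right side has derivative $-(1+s_i(a))\mathrm{Var}\,Z_i$ in $a_i$.

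The sum $\sum_{l\le k}\theta_l(a)$ is the log-determinant of the leading $k\times k$ block of $\Sigma_a$. Its derivative in $a_i$ is
$$-\mathrm{Var}\big(\mathbb E[Z_i\mid Z_{\le k}]\big)=-\sum_{l\le k}L_{il}^2.$$
Thus $\partial_{a_i}\theta_l=-L_{il}^2$. By the chain rule, $\nabla\Psi(\theta(a))$ solves the nonsingular triangular system (15). It therefore equals $w$.

**The supporting hyperplane.** Given a product label $Q$, put $\theta_k=\log N(X_k\mid X_{<k},Q)$ and $\delta_k=\theta_k-\theta_k(a)$. The chain rule gives
$$\sum_k\delta_k=2\big(R-I(X;Q)\big).$$
For $k>p$, the precision matrices of $Z$ and $X$ agree on the block indexed by $k,\dots,d$. Hence $\theta_k(a)=\log N(X_k\mid X_{<k})\ge\theta_k$, that is, $\delta_k\le0$. With (14), this gives $\sum_kw_k\delta_k\ge\sigma\sum_k\delta_k$.

Theorem 3 and the convexity of $\Psi$ now yield
$$2\,\mathrm{TC}(X\mid Q)\ge\Psi(\theta)-\sum_k\theta_k\ge2\tau(a)+\sum_k(w_k-1)\delta_k\ge2\tau(a)+s(a)\sum_k\delta_k.$$
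This is (6). If $I(X;Q)\le R$, it gives $\mathrm{TC}(X\mid Q)\ge\tau(a)$, with equality for $Y^a$. ∎

## Appendix F. Proof of Corollary 6

The vector $a=0$ is balanced, so (6) gives the inequality in (a).

For optimality, let $Q=\mathbf 1\{X_i>t\}$ and $p=\mathbb P(X_i>t)$. As $t\to\infty$, we have $H(Q)\sim pt^2/2$. A law with mean $\mu$ has divergence at least $\mu^2/2$ from $\mathcal N(0,1)$, so $I(X_j;Q)\ge p\rho_{ij}^2t^2/2$. Since $I(X_i;Q)=H(Q)$, the quantity (1) is at least $(1-o(1))H(Q)\sum_{j\ne i}\rho_{ij}^2$.

Part (b) follows by applying Lemma 1 and Theorem 5 with the sample held fixed. ∎

## Appendix G. Proof of Proposition 7

For $j\in S$, independently draw $\chi_j$ from the chi distribution with three degrees of freedom and $\xi_j$ uniformly from $(0,1)$. Put $\delta_j=2\chi_j/\sqrt{a_j}$ and cut axis $j$ at the points $\delta_j(\xi_j+\mathbb Z)$. Let $Y_j$ be the midpoint of the interval containing $X_j$.

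Given $(X,\delta)$, the errors $Y_j-X_j$ are independent and uniform on $(-\delta_j/2,\delta_j/2)$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $(-1,1)$. Hence the errors are independent $\mathcal N(0,1/a_j)$ variables, independent of $X$, and $Y$ is equivalent to $Y^a$.

The pair $(\delta,Y)$ carries the same information as the grid together with $Q$. Therefore
$$\mathbb EH(Q)=h(Y\mid\delta)-\sum_{j\in S}\mathbb E\log\delta_j\le r(a)+|S|\Big(\tfrac12\log(2\pi e)-\mathbb E\log(2\chi)\Big),$$
where $\chi$ has the law of $\chi_j$. Since $\mathbb E\log\chi^2=2-\gamma-\log2$, the bracket equals $c_0$.

Given $(X,Y)$, the $\delta_j$ are independent, and the law of $\delta_j$ depends only on $Y_j-X_j$. Consequently
$$I(X;\delta\mid Y)\le\sum_{j\in S}I(X_j;\delta_j\mid Y)\le\sum_jI(X_j;\delta\mid Y).$$
The conditional form of (1) gives $\mathbb E\,\mathrm{TC}(X\mid Q)=\mathrm{TC}(X\mid Y,\delta)\le\mathrm{TC}(X\mid Y)=\tau(a)$. ∎

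## Appendix H. Proof of Theorem 8

**Univariate bias.** We first show that, for $\nu\ge2$ observations from a log-concave density $g$,
$$\mathbb E\hat h\ge h(g)-C_1\nu^{-1/3}\tag{16}$$
with an absolute constant $C_1$.

Let $F$ be the distribution function and put $\lambda(u)=-\log g(F^{-1}(u))$. The function $g\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative $(\log g)'\circ F^{-1}$ is nonincreasing. Hence $\lambda$ is convex and $|\lambda'(u)|\le1/\min(u,1-u)$ almost everywhere. Also $\int_0^1\lambda=h(g)$. The bias is scale invariant, so assume $\lambda(1/2)=0$. Then $|\lambda(u)|\le-\log\min(u,1-u)$.

Write $y_{(i)}=F^{-1}(\xi_{(i)})$ with uniform order statistics $\xi_{(i)}$. Let $i_-$ and $i_+$ be the clipped indices $i-m$ and $i+m$. The spacing is the integral of $e^\lambda$ from $\xi_{(i_-)}$ to $\xi_{(i_+)}$. Two applications of Jensen's inequality give
$$\mathbb E\log(y_{(i_+)}-y_{(i_-)})\ge\psi(i_+-i_-)-\psi(\nu+1)+\lambda(u_i),\qquad u_i=\frac{i_-+i_+}{2(\nu+1)},$$
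where $\psi$ is the digamma function.

We always have $m\le i_+-i_-\le2m$, and the upper bound is attained for all but at most $2m$ boundary indices. Since $\log z-1/z\le\psi(z)\le\log z$, the digamma terms and $\log(\nu/2m)$ together average to at least $-O(\nu^{-1/2})$.

For $m<i\le\nu-m$, the point $u_i$ lies in $((i-1)/\nu,i/\nu)$. By the bound on $\lambda'$, these indices contribute $O(\nu^{-1}\log\nu)$ to $|\nu^{-1}\sum_i\lambda(u_i)-\int\lambda|$. By the bound on $|\lambda|$, the boundary indices contribute $O(\nu^{-1/2}\log\nu)$. This proves (16).

**Summing over cells.** We use two classical facts (Brascamp and Lieb, 1976): a Gaussian conditioned on a convex set has log-concave marginals, and its covariance is at most the original one. Thus (16) applies in every cell, and $h_{k,j}:=h(X_j\mid Q=k)<3/2$.

Condition on the counts. Since $\sum_kn_k^{2/3}\le K^{1/3}n^{2/3}$, replacing each $\hat h_{k,j}$ by $h_{k,j}$ raises the expectation by at most $C_1d(K/n)^{1/3}$. Adding the cells with $n_k=1$ raises it by at most $(K/n)(\log n+3d/2)$.

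The resulting sum has expectation $\mathbb EH(\hat p)+\sum_jh(X_j\mid Q)$, where $\hat p_k=n_k/n$. With $p$ the true cell probabilities,
$$H(Q)-\mathbb EH(\hat p)=\mathbb ED(\hat p\|p)\le\mathbb E\chi^2(\hat p\|p)\le K/n.$$
Combining these estimates with (2) and $K/n\le(K/n)^{1/3}$ proves the bound. The last assertion is Theorem 5. ∎

## Appendix I. Proof of Proposition 9

Let $G_1,\dots,G_d$ be independent standard normals and put $\alpha=(d-2)^{-1/4}$. For large $t$, define
$$X_1=tG_1,\qquad X_2=tG_1+G_2,\qquad X_j=\alpha G_2+\sqrt{1-\alpha^2}\,G_j\quad(j\ge3).$$

**Gaussian labels.** As $t\to\infty$, the correlation matrix tends to a matrix with two independent blocks. The first consists of two identical variables. The second is equicorrelated, with row sums of squared off-diagonal correlations equal to $(d-3)\alpha^4<1$. Hence $\max_i\sum_{j\ne i}\rho_{ij}^2\le2$ for large $t$.

In standardized coordinates, $r(a)\le\log4$ forces $a\in[0,15]^d$. On this cube, $r(a)$ and the right side of (1) for $Y^a$ are jointly continuous in $(\Sigma,a)$, including at singular correlation matrices.

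At the limit, the right side of (1) is at most $r(a)$. Indeed, it equals the information used on the first block, and Corollary 6 applies to the second. By uniform continuity, the amount removed is at most $\log4+o(1)<2$.

**Four periodic cells.** Put $B_1=\operatorname{sgn}\cos X_1$, $B_2=\operatorname{sgn}\sin X_2$ and $Q=(B_1,B_2)$, with $\operatorname{sgn}0=1$. As $t\to\infty$, $X_1$ modulo $2\pi$ tends to the uniform law in total variation. Therefore
$$\mathbb E[B_1B_2\mid G_2=g]\to\tfrac2\pi\arcsin(\sin g)$$
uniformly in $g$. Gaussian integration by parts gives
$$\mathbb E[G_2B_1B_2]\to\tfrac2\pi\,\mathbb E\operatorname{sgn}\cos G_2\ge\tfrac2\pi\big(2\,\mathbb P(|G_2|<\pi/2)-1\big)>0.48.$$

For large $t$ and $j\ge3$, it follows that $\mathbb E\,\mathrm{Var}(X_j\mid Q)\le1-(0.48\alpha)^2$. The Gaussian maximum entropy bound then gives $I(X_j;Q)\ge0.1\alpha^2$. Also
$$I(X_1;Q)+I(X_2;Q)\ge H(B_1)+H(B_2)\ge H(Q).$$
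By (1), the partition removes at least $0.1(d-2)\alpha^2=0.1\sqrt{d-2}$ nats. ∎

## References

E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.

D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems. *Mathematics of Operations Research*, 21, 1996.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

T. A. Courtade. A strong entropy power inequality. *IEEE Transactions on Information Theory*, 64, 2018. arXiv:1602.03033.

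T. A. Courtade and J. Jiao. An extremal inequality for long Markov chains. *Allerton Conference*, 2014.

G. A. Darbellay and I. Vajda. Estimation of the information by an adaptive partitioning of the observation space. *IEEE Transactions on Information Theory*, 45, 1999.

S. Gao, G. Ver Steeg and A. Galstyan. Efficient estimation of mutual information for strongly dependent variables. *AISTATS*, 2015.

U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

J. Ho, S. Park and S. Oh. Nonparametric estimation of joint entropy via partitioned sample-spacing. arXiv:2511.13602, 2025.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25, 1979.

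J. Liu, P. Cuff and S. Verdú. Secret key generation with limited interaction. *IEEE Transactions on Information Theory*, 63, 2017.

M. Madiman, J. Melbourne and C. Roberto. A quantitative entropy power inequality for dependent random vectors. arXiv:2512.19002, 2025.

O. Rioul. Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory*, 63, 2017.

O. Vasicek. A test for normality based on sample entropy. *Journal of the Royal Statistical Society B*, 38, 1976.

A. B. Wagner, S. Tavildar and P. Viswanath. Rate region of the quadratic Gaussian two-encoder source-coding problem. *IEEE Transactions on Information Theory*, 54, 2008.

D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms. *Fields Institute Communications*, 26, 2000.
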